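# Bounded multipliers under the error bound condition for augmented Lagrangian methods with nonquadratic penalties and lower-level constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Haeser, Prado and Secchin proved that, for constraints with locally Lipschitz derivatives, the quadratic safeguarded augmented Lagrangian method has bounded multipliers along all subsequences converging to a feasible point exactly when the error bound condition holds there. We study this equivalence for continuously differentiable constraints, a locally Lipschitz objective, a closed lower-level set, and a class of separable convex penalties that includes the quadratic, power, exponential and modified barrier ones. The error bound is always necessary. It is sufficient when the penalties of different constraints have comparable growth and the lower-level set is super-regular. The first hypothesis cannot be weakened. Neither can the second for semialgebraic sets, once a free variable, enough equality constraints and zero multiplier estimates are allowed. We also introduce an acceptance test based on linearized restoration steps, with which the equivalence holds for every closed lower-level set and every penalty in the class. Finally, when the error bound fails, we construct one continuously differentiable objective for which every run with globally solved subproblems has unbounded multipliers, provided that the penalties are finite and bounded below and consecutive penalty parameters have bounded ratios.

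**Keywords:** Augmented Lagrangian methods, Error bound, Nonquadratic penalties, Lower-level constraints

**AMS Classification:** 90C30, 90C46, 49J53, 65K05

## 1 Introduction

A safeguarded augmented Lagrangian method (ALM) solves a sequence of penalized subproblems, each built from multiplier estimates taken in a fixed box. Every subproblem returns new *computed multipliers*, which need not lie in that box. If they stay bounded along a subsequence converging to a feasible point, their accumulation points certify that this point is stationary. This paper asks for which penalty functions, and for which constraints kept inside the subproblems, boundedness is equivalent to the *error bound* (EB) condition.

For the Powell–Hestenes–Rockafellar (PHR) penalty with unconstrained subproblems, boundedness was obtained under relaxed quasinormality in [4]. Andreani, Haeser, Prado and Secchin [3, Theorems 3.1–3.3] then proved that EB is necessary and sufficient when the constraints have locally Lipschitz derivatives. Their proof passes through a Polyak–Łojasiewicz (PŁ) inequality for the squared constraint violation. Kanzow and Krüger [16, Theorem 3.7] showed that this inequality remains sufficient for $C^1$ constraints and locally Lipschitz objectives.

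Other versions of the method have been analyzed under different assumptions. For nonquadratic penalties [5, 21], Birgin, Castillo and Martínez [6] use a Mangasarian–Fromovitz condition, as does the recent work [8]. A strong form of quasinormality is used for general penalties in [9] and for expanding safeguards in [7]. These papers also treat infeasible limits or other multiplier updates, which we do not consider. Lower-level constraints are part of the framework of [1]. For arbitrary closed lower-level sets, stationarity is obtained in [15] under an asymptotic regularity condition, without a bound on the multipliers.

We work with $C^1$ constraints, a locally Lipschitz objective, a closed lower-level set $X$, and the penalty schemes of Definition 2.1. All results concern feasible limit points.

Our first contribution extends the characterization of [3] to this setting. EB is always necessary for boundedness (Theorem 3.3). It is sufficient if $X$ is super-regular and the scheme is *balanced*, meaning that the penalties of different constraints have comparable growth (Theorem 3.1). The case of PHR with $X=\mathbb R^n$ contains the characterization of [3]. It also contains [16, Theorem 3.7], because the PŁ inequality implies EB by the slope criterion [18].

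Secondly, we remove both hypotheses by changing the test for accepting a subproblem solution. The candidate is compared with a point obtained from it by linearized restoration steps. With this *restoration check*, EB is necessary and sufficient for every closed set $X$ and every scheme (Theorem 3.2 and Corollary 3.1). This covers complementarity, cardinality and rank constraints. The route through the PŁ inequality is unavailable here, since that inequality can fail under EB (Example 3.1).

Thirdly, we determine when the check can be omitted. Every unbalanced scheme has a run that converges to a nonstationary point, with unbounded multipliers, on a problem with a global error bound (Theorem 4.1). One such scheme pairs a modified barrier for inequalities with a quadratic term for equalities, as in [13]. The same failure occurs for every closed semialgebraic set that is not super-regular, if one free variable, enough equality constraints and zero estimates are allowed (Theorem 4.2).

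Finally, we strengthen the necessity statement. The run constructed in [3] has zero estimates and specially selected iterates and penalty parameters. We show that, if EB fails, a single $C^1$ objective makes the multipliers unbounded in *every* run with global subproblem solutions and bounded ratios $\rho_{k+1}/\rho_k$. This holds for every safeguarding rule and all penalties that are finite and bounded below (Theorem 5.1).

**Notation** The norm $\|\cdot\|$ is Euclidean, $\mathcal B[x,\delta]$ is a closed ball, and $t_+:=\max\{t,0\}$. We write $\partial f$ for the limiting subdifferential, and $\widehat N_X$ and $N_X$ for the regular and limiting normal cones [22]. The symbol $\chi$ denotes a fixed $C^\infty$ function with values in $[0,1]$ that equals $1$ near the origin and vanishes outside $\mathcal B[0,1/2]$.

## 2 Preliminaries

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad c_i(x)\le 0\ \ (i\in\mathcal I),\qquad c_i(x)=0\ \ (i\in\mathcal E),\qquad x\in X. \tag{1}$$

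Here $\mathcal I$ and $\mathcal E$ partition $\{1,\dots,m\}$, the function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, each $c_i$ is $C^1$, and $X$ is closed. Let $\Omega$ be the feasible set. Put $r_i(t):=t_+$ for $i\in\mathcal I$ and $r_i(t):=|t|$ for $i\in\mathcal E$, and measure infeasibility by

$$v(x):=\max_i r_i(c_i(x)).$$

A point $x^*\in\Omega$ is *stationary* with multiplier $y$ if

$$0\in\partial f(x^*)+\sum_i y_i\nabla c_i(x^*)+N_X(x^*),\qquad y_i\ge0,\quad y_ic_i(x^*)=0\quad(i\in\mathcal I).$$

For smooth $f$ and $X=\mathbb R^n$, these are the KKT conditions.

We describe a penalty through the multiplier update that it induces.

**Definition 2.1.** *A* penalty scheme *consists of nonempty compact intervals $Y_i$, with $Y_i\subset[0,\infty)$ for $i\in\mathcal I$, and continuous functions $\psi_i:\mathbb R\times Y_i\to[-\infty,+\infty]$. With $\theta_i(t,a):=\int_0^t\psi_i(s,a)\,ds$, we require for every $a\in Y_i$ that:*

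- *(P1) $\psi_i(\cdot,a)$ is nondecreasing and $\psi_i(0,a)=a$;*
- *(P2) $\psi_i(t,a)\to+\infty$ as $t\to+\infty$, and its limit as $t\to-\infty$ is $0$ for $i\in\mathcal I$ and $-\infty$ for $i\in\mathcal E$;*
- *(P3) $\theta_i(t,a)=+\infty$ whenever $\psi_i(t,a)$ is infinite.*

Let $Y:=Y_1\times\dots\times Y_m$ and $M:=\max_{\bar y\in Y}\|\bar y\|_\infty$. The augmented Lagrangian of the scheme is

$$\mathcal L_\rho(x,\bar y):=f(x)+\frac1\rho\sum_i\theta_i(\rho c_i(x),\bar y_i).$$

By (P3), the sum is $C^1$ in $x$ near every point where it is finite.

**Definition 2.2.** *A scheme is* balanced *if there is $C\ge1$ such that, for all $i\ne j$, $a\in Y_i$, $b\in Y_j$ and $s,t\in\mathbb R$,*

$$r_j(t)\ge C\,r_i(s)\quad\Longrightarrow\quad|\psi_i(s,a)|\le C\big(1+|\psi_j(t,b)|\big). \tag{2}$$

This condition parallels the equivalence of Young functions in the theory of Orlicz spaces [17].

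**Example 2.1.** Let $p>0$, and let $\varphi(t)=e^t$ (exponential penalty) or $\varphi(t)=1/(1-t)_+$ (modified barrier). The following are penalty schemes. In the last two rows we take $Y_i\subset(0,\infty)$ for $i\in\mathcal I$.

| Scheme | $\psi_i(t,a)$ for $i\in\mathcal I$ | $\psi_i(t,a)$ for $i\in\mathcal E$ |
|---|---|---|
| Power (PHR if $p=1$) | $(a+\operatorname{sign}(t)\lvert t\rvert^p)_+$ | $a+\operatorname{sign}(t)\lvert t\rvert^p$ |
| Matched | $a\varphi(t)$ | $a+\varphi(t)-\varphi(-t)$ |
| Mixed | $a\varphi(t)$ | $a+t$ |

In the first two rows there is $K\ge1$ such that

$$\omega(r_i(t))/K-K\le|\psi_i(t,a)|\le K\omega(r_i(t))+K,$$

where $\omega(t)=t^p$ or $\omega=\varphi$. Since $\omega$ is nondecreasing, these schemes are balanced. The mixed scheme is unbalanced when both types of constraints occur: take $i\in\mathcal I$, $j\in\mathcal E$, $t=Cs$ and $s\to\infty$ in (2).

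**Lemma 2.1.** *Every scheme has the following properties.*

- *(a) If $|\psi_i(t,a)|>M$, then $t\,\psi_i(t,a)>0$ and $r_i(t)=|t|$.*
- *(b) There is $\tau>0$ such that $|\psi_i(t,a)|\le M+1$ whenever $r_i(t)\le\tau$.*
- *(c) As $r_i(t)\to\infty$, both $|\psi_i(t,a)|$ and $\theta_i(t,a)/r_i(t)$ tend to $\infty$. For $i\in\mathcal I$, $\psi_i(t,a)\to0$ as $t\to-\infty$. These limits are uniform in $a$.*
- *(d) The function $\theta_i$ is lower semicontinuous and $\theta_i(t,a)\ge at$. For each $T$, the function $\psi_i$ is bounded on $\{(t,a):|t|\le T,\ \theta_i(t,a)\le T\}$.*

*Proof.* Item (a) follows from (P1) and from $\psi_i\ge0$ for $i\in\mathcal I$. Item (b) follows from continuity, compactness of $Y_i$, and the bound $0\le\psi_i(t,a)\le M$ for $i\in\mathcal I$ and $t\le0$.

Dini's theorem, applied to $\arctan\psi_i(t,\cdot)$, makes the limits in (P2) uniform. For large $r_i(t)$, monotonicity gives $\theta_i(t,a)\ge\frac{|t|}2(|\psi_i(t/2,a)|-M)$. This proves (c).

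Finally, $\theta_i(t,a)-at=\int_0^1t\,(\psi_i(st,a)-a)\,ds$ has a nonnegative integrand, so Fatou's lemma gives lower semicontinuity. The set in (d) is therefore compact, and the continuous function $\psi_i$ is finite on it by (P3). □

We fix $\tau$ as in (b). For PHR, smooth $f$ and $X=\mathbb R^n$, the following method is that of [3].

---

**Algorithm 1** Safeguarded ALM for a penalty scheme.

**Step 1** (*Initialize*) Choose $\gamma>1$, $\sigma\in(0,1)$, $\rho_1>0$, $\bar y^1\in Y$ and nonnegative tolerances $\varepsilon_k\to0$. Set $k\leftarrow1$.

**Step 2** (*Solve the subproblem*) Find $x^k\in X$ with $\mathcal L_{\rho_k}(x^k,\bar y^k)<\infty$ such that the computed multipliers $y_i^k:=\psi_i(\rho_kc_i(x^k),\bar y_i^k)$ satisfy

$$\operatorname{dist}\Big(-\sum_iy_i^k\nabla c_i(x^k),\ \partial f(x^k)+N_X(x^k)\Big)\le\varepsilon_k. \tag{3}$$

**Step 3** (*Update the penalty parameter*) Let

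$$V_k:=\max\Big\{\big\|(\min\{-c_i(x^k),\bar y_i^k/\rho_k\})_{i\in\mathcal I}\big\|,\ \big\|(c_i(x^k))_{i\in\mathcal E}\big\|\Big\}.$$

If $k=1$ or $V_k\le\sigma V_{k-1}$, put $\rho_{k+1}=\rho_k$. Otherwise take $\rho_{k+1}\ge\gamma\rho_k$.

**Step 4** (*Update the estimates*) Pick $\bar y^{k+1}\in Y$, set $k\leftarrow k+1$ and go to Step 2.

---

An infinite sequence generated in this way is called a *run*. We always have $V_k\ge v(x^k)$. Moreover, either $\rho_k\to\infty$, or $\rho_k$ is eventually constant and $V_k\to0$. The next statement adapts [3, Proposition 2.1].

**Proposition 2.1.** *If a subsequence of $(x^k,y^k)$ converges to $(x^*,y^*)$ with $x^*\in\Omega$, then $x^*$ is stationary with multiplier $y^*$.*

*Proof.* The subgradients in (3) are bounded along the subsequence, and hence so are the normals. The graphs of $\partial f$ and $N_X$ are closed, which gives the required inclusion.

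Let $i\in\mathcal I$. Then $y_i^*\ge0$. Suppose $c_i(x^*)<0$. If $\rho_k\to\infty$, then $y_i^*=0$ by Lemma 2.1(c). Otherwise $V_k\to0$ forces $\bar y_i^k\to0$ along the subsequence, and eventually $0\le y_i^k\le\bar y_i^k$ by (P1). □

**Definition 2.3.** *The* error bound *condition (EB) holds at $x^*\in\Omega$ if there are $\kappa,\delta>0$ such that*

$$\operatorname{dist}(x,\Omega)\le\kappa\,v(x)\qquad\text{for all }x\in X\cap\mathcal B[x^*,\delta].$$

*The error bound is* global *if the inequality holds on all of $X$.*

**Definition 2.4** ([19]). *The set $X$ is* super-regular *at $x^*\in X$ if for every $\epsilon>0$ there is $\delta>0$ such that*

$$u^T(w-x)\le\epsilon\|u\|\,\|w-x\|\qquad\text{for all }x,w\in X\cap\mathcal B[x^*,\delta]\text{ and }u\in N_X(x).$$

Convex sets, prox-regular sets and $C^1$ submanifolds are super-regular.

To construct runs, we use the device of repeating iterates from [2], which is also used in [3].

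**Lemma 2.2.** *Suppose that $z^l\in X\setminus\Omega$ satisfies Step 2 with estimate $a^l\in Y$, penalty parameter $\varrho_l$ and tolerance $\epsilon_l$, where $\varrho_{l+1}\ge\gamma\varrho_l$ and $\epsilon_l\to0$. Then some run consists of these data in order, each used once or twice.*

*Proof.* Start with $l=1$. Advance to $l+1$ when Step 3 requires an increase, and otherwise repeat the current data. After a repetition we have $V_k=V_{k-1}>0$, so an increase is required. □

## 3 Boundedness of computed multipliers under the error bound condition

We begin with Algorithm 1 as it stands. The proof estimates the pairing of the multipliers with the constraint values in two ways. Combining an error bound with an inequality like that of Definition 2.4 is a familiar step in the study of projection methods [14] and subsmooth mappings [24].

**Theorem 3.1.** *Let the scheme be balanced, let EB hold at $x^*\in\Omega$, and let $X$ be super-regular at $x^*$. If a subsequence $\{x^k\}_{k\in\mathbb K}$ of a run converges to $x^*$, then $\{y^k\}_{k\in\mathbb K}$ is bounded.*

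*Proof.* Otherwise, after shrinking $\mathbb K$, we have $\Lambda_k:=\|y^k\|_\infty\to\infty$. We drop the index $k$, and asymptotic notation refers to $k\to\infty$ in $\mathbb K$. Let $J:=\{i:|y_i|>M\}$. By Lemma 2.1(a), eventually $v(x)>0$, and

$$P:=\sum_{i\in J}y_ic_i(x)=\sum_{i\in J}|y_i|\,r_i(c_i(x)).$$

The subgradients of $f$ and the multipliers outside $J$ are bounded. Hence (3) provides $u\in N_X(x)$ with

$$\Big\|\sum_{i\in J}y_i\nabla c_i(x)+u\Big\|=O(1),\qquad\text{and so}\qquad\|u\|=O(\Lambda).$$

Let $\bar x$ be a point of $\Omega$ nearest to $x$, and put $d:=\|x-\bar x\|$. Then $\bar x\to x^*$, $d\le\kappa v(x)$, and $y_ic_i(\bar x)\le0$ for all $i$. Continuous differentiability gives

$$
\begin{aligned}
P&\le\sum_{i\in J}y_i\big(c_i(x)-c_i(\bar x)\big)=\sum_{i\in J}y_i\nabla c_i(x)^T(x-\bar x)+o(\Lambda d)\\
&\le O(d)+u^T(\bar x-x)+o(\Lambda d).
\end{aligned}
$$

By super-regularity, $u^T(\bar x-x)\le o(\Lambda d)$. Consequently

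$$P=o(\Lambda\,v(x)). \tag{4}$$

Now choose $i$ with $|y_i|=\Lambda$ and $j$ with $r_j(c_j(x))=v(x)$. If $r_i(c_i(x))\ge v(x)/C$, then $P\ge\Lambda v(x)/C$. Otherwise $i\ne j$, and (2) with $s=\rho c_i(x)$ and $t=\rho c_j(x)$ gives $|y_j|\ge\Lambda/C-1$. In particular, $j\in J$ for large $k$. In both cases $P\ge(\Lambda/C-1)v(x)$, which contradicts (4). □

The conclusion can fail for a complementarity set, even with PHR, the usual projection update, and strict local minimizers of the subproblems.

**Example 3.1.** Let $X:=\{x\in\mathbb R^3:x_1,x_2\ge0,\ x_1x_2=0,\ |x_3|\le1\}$ and consider

$$\min\ -x_3\quad\text{s.t.}\quad x_1=0,\qquad x_1+x_2-x_3^2=0,\qquad x\in X.$$

For $x\in X$, the point $(0,x_3^2,x_3)$ is feasible and lies within $3v(x)$ of $x$. Thus the error bound is global.

Use PHR with $Y=[-M,M]^2$, $\bar y^1=0$ and $\rho_1>1$, and let $\bar y^{k+1}$ be the projection of $y^k$ onto $Y$. Suppose that $\bar y^k=(a_k,-a_k)$ with $a_k\in[0,M]$. At points of $X$ with $x_1>0$,

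$$\mathcal L_{\rho_k}(x,\bar y^k)=-x_3+a_kx_3^2+\tfrac{\rho_k}4x_3^4+\rho_k\big(x_1-\tfrac12x_3^2\big)^2.$$

Let $s_k\in(0,1)$ solve $2a_ks+\rho_ks^3=1$. Then $x^k:=(s_k^2/2,0,s_k)$ is a strict local minimizer on $X$, and $y^k=(1,-1)/(2s_k)$. Hence $\bar y^{k+1}$ has the same form as $\bar y^k$.

If $\{\rho_k\}$ were bounded, $s_k$ would stay away from zero, contradicting $V_k\to0$. So $x^k\to0$ and $\|y^k\|\to\infty$. The origin is not stationary, because the constraint gradients and the normals to $X$ have zero third component there.

The PŁ inequality relative to $X$ also fails. For $\Phi:=\frac12\|c\|^2$ we have $\Phi(x^k)^{1/2}=s_k^2/2$, whereas $\operatorname{dist}(-\nabla\Phi(x^k),N_X(x^k))=s_k^3$.

The iterates of this example have much better points close by, which (3) does not detect. The next procedure looks for such points. It borrows from inexact restoration [20] and from the analysis of Gauss–Newton-type steps under error bounds [23].

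---

**Algorithm 2** Restoration check for $x\in X$, given $\bar y$ and $\rho$.

**Step 1** (*Initialize*) Set $z\leftarrow x$.

**Step 2** (*Restore*) Define

$$S(z):=\big\{w\in X:\ r_i\big(c_i(z)+\nabla c_i(z)^T(w-z)\big)\le v(z)/4\ \text{ for all }i\big\}.$$

If $\rho v(z)\le\tau$ or $S(z)=\emptyset$, go to Step 3. Otherwise let $z^+$ be a point of $S(z)$ nearest to $z$. If $v(z^+)\le v(z)/2$ and $\|z^+-x\|\le1$, set $z\leftarrow z^+$ and repeat Step 2. If not, go to Step 3.

**Step 3** (*Compare*) The point $x$ passes if

$$\mathcal L_\rho(x,\bar y)\le\mathcal L_\rho(z,\bar y)+\|z-x\|+1/\rho. \tag{5}$$

---

A run is *checked* if each $x^k$ passes with $(\bar y^k,\rho_k)$.

When a candidate fails, the inner solver is restarted from $z$, which lowers $\mathcal L_\rho$ by more than $1/\rho$. Finitely many restarts therefore suffice if $\mathcal L_\rho(\cdot,\bar y)$ is bounded below on $X$ and the inner solver reaches (3) without increasing it.

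A check makes no projection if $\rho v(x)\le\tau$, and at most $\lceil\log_2(\rho v(x)/\tau)\rceil$ otherwise. Each projection is a convex problem when $X$ is convex, and splits into finitely many convex problems when $X$ is a finite union of closed convex sets. For nonconvex $X$ it may be expensive.

**Theorem 3.2.** *Let the scheme and the closed set $X$ be arbitrary, and let EB hold at $x^*\in\Omega$. If a subsequence $\{x^k\}_{k\in\mathbb K}$ of a checked run converges to $x^*$, then $\{y^k\}_{k\in\mathbb K}$ is bounded.*

*Proof.* Choose $\delta\in(0,1]$ such that the error bound holds on $X\cap\mathcal B[x^*,\delta]$ and

$$|c_i(w)-c_i(z)-\nabla c_i(z)^T(w-z)|\le\frac{\|w-z\|}{4\kappa}\qquad\text{for all }i\text{ and }z,w\in\mathcal B[x^*,2\delta]. \tag{6}$$

Let $L$ be a Lipschitz constant of $f$ and all $c_i$ on $\mathcal B[x^*,2\delta]$. Take $k\in\mathbb K$ so large that $x:=x^k$ satisfies $\|x-x^*\|+2\kappa v(x)\le\delta$, and drop the index $k$.

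We first show that the restoration maintains the inequality

$$\|z-x\|+2\kappa v(z)\le2\kappa v(x) \tag{7}$$

and stops only when $\rho v(z)\le\tau$. Initially (7) is trivial. Suppose that it holds and that $\rho v(z)>\tau$. Then $z\in\mathcal B[x^*,\delta]$, and a point $\bar z\in\Omega$ nearest to $z$ satisfies $\|\bar z-z\|\le\min\{\delta,\kappa v(z)\}$. By (6), $\bar z\in S(z)$. Hence $z^+$ exists and $\|z^+-z\|\le\min\{\delta,\kappa v(z)\}$. Using (6) again,

$$v(z^+)\le v(z)/4+v(z)/4=v(z)/2.$$

Thus $z^+$ satisfies (7). In particular $\|z^+-x\|\le1$, and the step is taken.

Now let $z$ be the final point. Put

$$T:=\rho v(x),\qquad t_i:=\rho c_i(x),\qquad s_i:=\rho c_i(z),$$

and omit the argument $\bar y_i$ of $\theta_i$ and $\psi_i$. We have $r_i(s_i)\le\tau$, $\rho\|z-x\|\le2\kappa T$ and $|t_i-s_i|\le2\kappa LT$. Multiplying (5) by $\rho$ gives

$$\sum_i\big(\theta_i(t_i)-\theta_i(s_i)\big)\le2\kappa(L+1)T+1. \tag{8}$$

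Let $\hat t_i:=(t_i)_+$ for $i\in\mathcal I$ and $\hat t_i:=t_i$ for $i\in\mathcal E$. Then $|\hat t_i|=r_i(\hat t_i)$ and $\max_i|\hat t_i|=T$. We claim that

$$\theta_i(\hat t_i)\le\theta_i(t_i)-\theta_i(s_i)+(M+1)\big(\tau+|t_i-s_i|\big). \tag{9}$$

If $\hat t_i=t_i$, this holds because $\theta_i(s_i)\le(M+1)\tau$. Otherwise $i\in\mathcal I$ and $t_i<0$. Then the left side is zero, and (9) holds because $\theta_i$ is $(M+1)$-Lipschitz on $(-\infty,\tau]$.

By (8), (9) and the lower bounds $\theta_j(\hat t_j)\ge-MT$, there is a constant $D$, independent of $k$, such that

$$\theta_i(\hat t_i)\le D(1+T)\qquad\text{for all }i.$$

Apply this to an index with $|\hat t_i|=T$. Lemma 2.1(c) shows that $T$ is bounded independently of $k$. Lemma 2.1(d) then bounds every $\psi_i(\hat t_i)$. Since $|y_i|\le|\psi_i(\hat t_i)|$, the proof is complete. □

We turn to necessity. The argument of [3] uses the quadratic form of the penalty and Lipschitz continuity of the gradients. We replace it by a chain of perturbed minimizations in the manner of Ekeland [12]. The penalty parameter grows slowly enough along the chain that no barrier is crossed.

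Fix $\bar y\in Y$, omit it from the notation, and let $Q_\rho(x):=\rho^{-1}\sum_i\theta_i(\rho c_i(x))$.

**Lemma 3.1.** *Suppose that EB fails at $x^*\in\Omega$. Given $\epsilon\in(0,1)$, $B\ge M+1$ and $\bar\rho>0$, there are $\rho\ge\bar\rho$ and $x\in X\cap\mathcal B[x^*,\epsilon]$ such that $\max_i|\psi_i(\rho c_i(x))|>B$ and*

$$Q_\rho(x)<\infty,\qquad Q_\rho(x)\le Q_\rho(z)+\epsilon\|z-x\|\quad\text{for all }z\in X\cap\mathcal B[x^*,2]. \tag{10}$$

*Proof.* Assume that no such pair exists. We shall derive EB.

The set $J_i:=\{t:|\psi_i(t)|\le B\}$ is a closed interval containing $\{t:r_i(t)\le\tau\}$, and $r_i$ is bounded on it. By continuity there is $\eta>1$ such that each $\psi_i$ is bounded on the larger interval $\eta J_i$. Let $L>0$ be a Lipschitz constant of all $c_i$ on $\mathcal B[x^*,2]$, and put $\alpha:=\epsilon/(2mL)$. There is $A>0$ such that

$$\theta_i(t)-\theta_i(s)\le A+\alpha|t-s|\qquad\text{for all }t\in\eta J_i,\ s\in\mathbb R. \tag{11}$$

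Indeed, for $i\in\mathcal E$, the function $\theta_i$ is bounded above on $\eta J_i$ and bounded below on $\mathbb R$. For $i\in\mathcal I$, the left side is nonpositive if $s\ge t$. If $s<t$, it is at most $\alpha(t-s)+\int_{\eta J_i}(\psi_i-\alpha)_+$, and this integral is finite by (P2).

Set

$$\kappa:=\frac{2mA\eta}{\epsilon\tau(\eta-1)}.$$

Take any $w^0\in X\setminus\Omega$ so close to $x^*$ that $\|w^0-x^*\|+\kappa v(w^0)\le\epsilon$ and $\tau/v(w^0)\ge\bar\rho$. For $l\ge1$, put $\varrho_l:=\eta^{l-1}\tau/v(w^0)$. We construct points $w^l$ while maintaining

$$\varrho_lc_i(w^{l-1})\in\eta J_i\qquad\text{for all }i. \tag{12}$$

This holds for $l=1$. Given (12), let $w^l$ minimize $Q_{\varrho_l}+\epsilon\|\cdot-w^{l-1}\|$ over $X\cap\mathcal B[x^*,2]$. A minimizer exists by lower semicontinuity, and its value is finite by (12). The triangle inequality shows that $(w^l,\varrho_l)$ satisfies (10). By (11),

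$$\epsilon\|w^l-w^{l-1}\|\le Q_{\varrho_l}(w^{l-1})-Q_{\varrho_l}(w^l)\le\frac{mA}{\varrho_l}+\frac\epsilon2\|w^l-w^{l-1}\|.$$

Therefore $\|w^l-w^{l-1}\|\le2mA/(\epsilon\varrho_l)$. These bounds sum over $l\ge1$ to $\kappa v(w^0)$, so $w^l\in\mathcal B[x^*,\epsilon]$. Our assumption now forces $\varrho_lc_i(w^l)\in J_i$ for all $i$, which is (12) for $l+1$.

Since $r_i$ is bounded on $J_i$, we have $v(w^l)=O(1/\varrho_l)$. The Cauchy sequence $\{w^l\}$ thus converges to a feasible point within $\kappa v(w^0)$ of $w^0$. As $\kappa$ does not depend on $w^0$, EB holds at $x^*$, a contradiction. □

**Theorem 3.3.** *Let the scheme, the closed set $X$ and $\bar y\in Y$ be arbitrary. If EB fails at $x^*\in\Omega$, then for $f\equiv0$ there is a checked run with $\bar y^k\equiv\bar y$, $x^k\to x^*$ and $\|y^k\|\to\infty$.*

*Proof.* Apply Lemma 3.1 successively with $\epsilon_l:=1/(l+1)$ and $B:=M+l$. This gives pairs $(z^l,\varrho_l)$ with $\varrho_{l+1}\ge\gamma\varrho_l$. Each $z^l$ is infeasible by Lemma 2.1(a).

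By (10), $z^l$ is a local minimizer of $Q_{\varrho_l}+\epsilon_l\|\cdot-z^l\|$ on $X$. Fermat's rule and the sum rule [22, Chapter 10] give

$$0\in\nabla Q_{\varrho_l}(z^l)+\mathcal B[0,\epsilon_l]+N_X(z^l),$$

which is (3). Algorithm 2 stays in $X\cap\mathcal B[z^l,1]\subset\mathcal B[x^*,2]$, so (10) also implies (5). Lemma 2.2 completes the proof. □

The three theorems and Proposition 2.1 give the main characterization.

**Corollary 3.1.** *Fix $C^1$ constraints, a closed set $X$, a penalty scheme and $x^*\in\Omega$. The following are equivalent:*

1. *EB holds at $x^*$.*
2. *For every locally Lipschitz $f$ and every checked run, the computed multipliers are bounded along each subsequence whose primal iterates converge to $x^*$.*

*If the scheme is balanced and $X$ is super-regular at $x^*$, the equivalence also holds with the word "checked" removed. In either version, every accumulation point of those multipliers is a multiplier for which $x^*$ is stationary.*

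## 4 Characterizing when the restoration check can be omitted

We now show that the hypotheses of Theorem 3.1 are sharp. When one of them is dropped, the method can lose stationarity of the limit as well as boundedness of the multipliers.

### 4.1 The role of balance

**Theorem 4.1.** *For a penalty scheme, the following are equivalent:*

1. *The scheme is balanced.*
2. *For every $n$, every problem (1) with $X=\mathbb R^n$ and every run, the computed multipliers are bounded along each subsequence converging to a feasible point that satisfies EB.*
3. *For the same problems and runs, every feasible accumulation point that satisfies EB is stationary.*

*For an unbalanced scheme, items 2 and 3 fail on a problem with two variables, a linear objective and a global error bound, even with $\varepsilon_k\equiv0$.*

*Proof.* Theorem 3.1 and Proposition 2.1 give $1\Rightarrow2\Rightarrow3$.

Suppose that the scheme is unbalanced. Negating (2) with $C=M+l$ and passing to a subsequence, we find fixed indices $i\ne j$ and numbers $s_l,t_l,a_l,b_l$ such that

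$$r_j(t_l)\ge l\,r_i(s_l),\qquad|p_l|>(M+l)(1+|q_l|),$$

where $p_l:=\psi_i(s_l,a_l)$ and $q_l:=\psi_j(t_l,b_l)$. The number $q_l$ is finite. By continuity, we can move $s_l$ toward zero so that $p_l$ is finite too and both inequalities persist.

Lemma 2.1(a) gives $r_i(s_l)=|s_l|>0$, and hence $r_j(t_l)=|t_l|>0$. We may assume that $e:=\operatorname{sign}(t_l)$ is constant. Necessarily $e=1$ if $j\in\mathcal I$.

Choose $\varrho_{l+1}\ge\gamma\varrho_l$ so large that $\delta_l:=|t_l|/\varrho_l$ satisfies $\delta_{l+1}\le\delta_l/4$. In $\mathbb R^2$, put $z^l:=(\delta_l,0)$ and $d^l:=(-eq_l,1)/p_l$. Define

$$f(x):=-x_2,\qquad c_j(x):=ex_1,\qquad c_i(x):=\sum_l\chi\Big(\frac{x-z^l}{\delta_l}\Big)\Big(\frac{s_l}{\varrho_l}+(d^l)^T(x-z^l)\Big), \tag{13}$$

and let all other constraint functions vanish identically.

The terms of the series have disjoint supports contained in $\{x_1>0\}$. Since $|s_l|/\varrho_l\le\delta_l/l$ and $\|d^l\|\le1/l$, the $l$-th term has $C^1$ norm $O(1/l)$. Thus $c_i$ is $C^1$, vanishes on $\{x_1\le0\}$, and has $\nabla c_i(0)=0$. The feasible set is $\{x_1\le0\}$ if $j\in\mathcal I$ and $\{x_1=0\}$ if $j\in\mathcal E$. In both cases

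$$\operatorname{dist}(x,\Omega)=r_j(c_j(x))\le v(x)\qquad\text{for all }x.$$

At $z^l$, with parameter $\varrho_l$ and estimates $a_l$ and $b_l$, the computed multipliers of $c_i$ and $c_j$ are $p_l$ and $q_l$. Moreover,

$$\nabla f(z^l)+p_l\nabla c_i(z^l)+q_l\nabla c_j(z^l)=(0,-1)+(-eq_l,1)+(eq_l,0)=0.$$

Lemma 2.2 yields a run with zero tolerances that converges to the origin and has unbounded multipliers. The origin is not stationary, since all constraint gradients have zero second component there. □

**Remark 4.1.** For the mixed schemes of Example 2.1, the counterexample can be made $C^\infty$. Take $i\in\mathcal I$, $j\in\mathcal E$ and fixed estimates $a,b$. For large $l$, let $\delta_l=4^{-l}$, $\varrho_l=\gamma^{l^2}$ and $t_l=\varrho_l\delta_l$, and let $s_l$ solve $a\varphi(s_l)=\varrho_l^2$. The derivatives of order $N$ of the $l$-th term in (13) are then $O(4^{Nl}l^2\gamma^{-l^2})$, which is summable for every $N$. By Theorem 3.1, using the matched term for the equalities removes the failure.

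### 4.2 The role of super-regularity

The behavior in Example 3.1 can be reproduced wherever a semialgebraic set fails to be super-regular. We use the curve selection lemma [10, Proposition 8.1.13]: if $\zeta^*$ lies in the closure of a semialgebraic set $Z$, there is a real analytic curve $\zeta$ on $(-1,1)$ with $\zeta(0)=\zeta^*$ and $\zeta((0,1))\subset Z$.

**Theorem 4.2.** *Let $X_0\subset\mathbb R^n$ be closed, semialgebraic and not super-regular at $\bar x\in X_0$, and let $X:=X_0\times\mathbb R$. Take any scheme with $i\in\mathcal E$ and $0\in Y_i$ for $i=1,\dots,n+1$. Then there are a linear objective, real analytic constraints with a global error bound, and a run with $\varepsilon_k\equiv0$ such that $\|y^k\|\to\infty$ and the iterates converge to the feasible nonstationary point $(\bar x,0)$.*

*Proof.* For some $\epsilon>0$, there are points $p,w\in X_0$ arbitrarily close to $\bar x$ and unit vectors $\nu\in N_{X_0}(p)$ with $\nu^T(w-p)>\epsilon\|w-p\|$. The inequality is strict, so after perturbing $p$ and $\nu$ we may take $\nu\in\widehat N_{X_0}(p)$. The set

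$$Z:=\Big\{(p,w,u,\nu):\ p,w\in X_0,\ p\ne w,\ u=\tfrac{w-p}{\|w-p\|},\ \nu\in\widehat N_{X_0}(p),\ \|\nu\|=1,\ \nu^Tu\ge\epsilon\Big\}$$

is semialgebraic by the Tarski–Seidenberg theorem. Its closure contains a point $(\bar x,\bar x,u^*,\nu^*)$.

Select a curve at this point and compose it with $s\mapsto s^2/(1+s^2)$. We obtain even analytic functions $(p,w,u,\nu)(s)$ on $\mathbb R$, with values in $Z$ for $s\ne0$ and with $p(0)=w(0)=\bar x$. For $(x,s)\in\mathbb R^n\times\mathbb R$, define $f(x,s):=-s$ and

$$\hat c:=(c_1,\dots,c_n):=\big(I-u(s)u(s)^T\big)(x-w(s)),\qquad c_{n+1}:=\nu(s)^T(w(s)-x).$$

Let any other constraint functions be zero.

With $d:=x-w(s)$, we have $d=\hat c+(u^Td)u$ and $-c_{n+1}=\nu^T\hat c+(u^Td)(\nu^Tu)$. Hence

$$\|d\|\le\|\hat c\|+\big(|c_{n+1}|+\|\hat c\|\big)/\epsilon.$$

Since $(w(s),s)$ is feasible, the error bound is global.

At $(p(s),s)$ we have $\hat c=0$ and $c_{n+1}=\phi(s):=\nu(s)^T(w(s)-p(s))$. The function $\phi$ is even and analytic, vanishes at $0$, and is positive elsewhere. Thus $\phi'(s)>0$ for small $s>0$, and $\phi'(s)\to0$ as $s\downarrow0$. The curve $p$ lies in $X_0$ and $\nu(s)$ is a regular normal, so $\nu(s)^Tp'(s)=0$. It follows that

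$$\nabla c_{n+1}(p(s),s)=(-\nu(s),\phi'(s)).$$

Use zero estimates for the first $n+1$ constraints. For small $s>0$, continuity and (P2) provide $\varrho(s)>0$ with

$$\psi_{n+1}\big(\varrho(s)\phi(s),0\big)=1/\phi'(s)>M+1.$$

Then $\varrho(s)>\tau/\phi(s)\to\infty$. The multipliers of $\hat c$ vanish, and

$$-\nabla f-\frac1{\phi'(s)}\nabla c_{n+1}=\Big(\frac{\nu(s)}{\phi'(s)},0\Big)\in N_X(p(s),s).$$

Choose $s_l\downarrow0$ with $\varrho(s_{l+1})\ge\gamma\varrho(s_l)$ and apply Lemma 2.2. At the limit $(\bar x,0)$, the constraint gradients have zero last component by evenness, and so do all normals to $X$. Hence the limit is not stationary. □

The set $X_0\times\mathbb R$ is super-regular at $(\bar x,0)$ whenever $X_0$ is super-regular at $\bar x$. So, for closed semialgebraic $X_0$ and balanced schemes of the kind in Theorem 4.2, super-regularity is necessary and sufficient for EB at $(\bar x,0)$ to bound the multipliers on all problems over $X_0\times\mathbb R$.

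## 5 Necessity of the error bound with exact subproblem solutions

Theorem 3.3, like [3, Theorem 3.3], exhibits one unfavorable run. This leaves open whether accurate subproblem solutions or a good choice of estimates could compensate for the failure of EB.

Call a run *exact* if every $x^k$ is a global minimizer of $\mathcal L_{\rho_k}(\cdot,\bar y^k)$ on $X$. Exact runs are checked, so Theorem 3.2 applies to them. For the converse, we construct an objective for which the problem is not calm in the sense discussed in [11], and show that bounded multipliers would imply calmness. The result covers the PHR, power and exponential penalties.

**Theorem 5.1.** *Let $X$ be closed and let EB fail at $x^*\in\Omega$. There is a coercive $C^1$ function $f$, with $\nabla f(x^*)=0$ and with $x^*$ as its unique global minimizer on $\Omega$, that has the following property. For every scheme whose functions $\theta_i$ are finite and bounded below on $\mathbb R\times Y_i$, exact runs exist, and every exact run with $\sup_k\rho_{k+1}/\rho_k<\infty$ satisfies*

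$$x^k\to x^*,\qquad\rho_k\to\infty,\qquad\sup_k\|y^k\|=\infty.$$

*Proof.* Choose $z^l\in X\setminus\Omega$ such that, with $R_l:=\|z^l-x^*\|$ and $d_l:=\operatorname{dist}(z^l,\Omega)\le R_l$,

$$R_1\le1,\qquad R_{l+1}\le R_l/4,\qquad d_l\ge l^2v(z^l).$$

The balls $\mathcal B[z^l,d_l/2]$ are pairwise disjoint and do not meet $\Omega$. Let $b_l:=2^{-l}\min_{j\le l}d_j/j$ and

$$f(x):=\sum_lb_l\big(\|x-x^*\|-R_l\big)_+^2-\sum_l\frac{d_l}l\,\chi\Big(\frac{x-z^l}{d_l}\Big).$$

The first series converges in $C^1$ on bounded sets. The terms of the second have disjoint supports and $C^1$ norms $O(1/l)$. Hence $f$ is $C^1$, with $f(x^*)=0$ and $\nabla f(x^*)=0$. It is coercive and positive on $\Omega\setminus\{x^*\}$. At $z^l$, the first sum is at most $\sum_{j>l}b_j\le d_l/(2l)$. Therefore

$$f(z^l)\le-\frac{d_l}{2l}\le-\frac l2\,v(z^l). \tag{14}$$

Fix a scheme as in the statement, and let $-A$ be a lower bound for $\sum_i\theta_i$. The subproblems are continuous and coercive, so exact runs exist. The number $H(S):=m\max\{|\psi_i(t,a)|:1\le i\le m,\ |t|\le S,\ a\in Y_i\}$ is finite, and

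$$\mathcal L_\rho(x,\bar y)\le f(x)+H(S)\,v(x)\qquad\text{whenever }\rho v(x)\le S. \tag{15}$$

Consider an exact run with $\rho_{k+1}\le\Gamma\rho_k$. Comparison with $x^*$ gives $\mathcal L_{\rho_k}(x^k,\bar y^k)\le0$. Thus $f(x^k)\le A/\rho_k$, and $\{x^k\}$ is bounded.

Suppose that $\rho_k$ eventually equals a constant $\rho$. Then $V_k\to0$. Any accumulation point $(\hat x,\hat y)$ of $(x^k,\bar y^k)$ therefore has $\hat x\in\Omega$ and $\hat y_ic_i(\hat x)=0$ for all $i$. Since $\theta_i(t,a)\ge at$ and $f\ge0$ on $\Omega$,

$$\liminf_k\mathcal L_\rho(x^k,\bar y^k)\ge0.$$

Now fix $l>2H(1)$ with $\rho v(z^l)\le1$. By (14) and (15), for all large $k$,

$$\mathcal L_\rho(x^k,\bar y^k)\le\mathcal L_\rho(z^l,\bar y^k)\le\big(H(1)-l/2\big)v(z^l)<0.$$

This contradiction proves that $\rho_k\to\infty$.

Next, $\rho_k^{-1}\sum_i\theta_i(\rho_kc_i(x^k),\bar y_i^k)\le-\min_{\mathbb R^n}f$. As the $\theta_i$ are bounded below, Lemma 2.1(c) gives $v(x^k)\to0$. Every accumulation point of $\{x^k\}$ is thus feasible and has $f\le0$. Hence $x^k\to x^*$.

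Finally, assume that $\{y^k\}$ is bounded. By Lemma 2.1(c), there is $T>0$ with $\rho_kv(x^k)\le T$ for all $k$. Define

$$\beta(t):=\min\{f(x):x\in X,\ v(x)\le t\}.$$

This function is nonincreasing, and coercivity gives $\beta(t)\to\beta(0)=0$ as $t\downarrow0$. Put $S:=2\Gamma T$ and $D:=A+SH(S)$. Comparing $x^k$ with a point attaining $\beta(S/\rho_k)$ and using (15), we obtain

$$\beta(T/\rho_k)\le f(x^k)\le\beta(S/\rho_k)+D/\rho_k.$$

Given $0<t<T/\rho_1$, let $k$ be the first index with $T/\rho_k\le t$. Then $T/\rho_k>t/\Gamma$, so $S/\rho_k\ge2t$ and

$$\beta(t)\le\beta(2t)+Dt/T.$$

Apply this inequality to $t/2,t/4,\dots$ and sum. Since $\beta(2^{-N}t)\to0$, we get $\beta(t)\ge-Dt/T$ for all small $t$. For $t=v(z^l)$ and large $l$, this contradicts (14). □

In general, the objective in Theorem 5.1 cannot be chosen with a locally Lipschitz gradient.

**Example 5.1.** Take $X=\mathbb R^2$, the single equality $c(x):=x_1x_2=0$, and PHR. The points $(t,t)$ show that EB fails at the origin. Suppose that the origin minimizes $f$ on $\Omega$ and that $\nabla f$ is $L$-Lipschitz nearby. For $x$ near the origin,

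$$f(x)\ge f(x_1,0)+f(0,x_2)-f(0)-L|x_1x_2|\ge f(0)-L|c(x)|.$$

In an exact run with $x^k\to0$, comparison with the origin gives $\frac{\rho_k}2c(x^k)^2\le(L+M)|c(x^k)|$ for large $k$. Hence eventually $|y^k|\le2L+3M$.

## 6 Final remarks

The equivalence between EB and bounded multipliers found in [3] extends to $C^1$ constraints, balanced penalty schemes and super-regular lower-level sets. Theorems 4.1 and 4.2 mark the limits of this extension for the unmodified method. With the restoration check, the equivalence holds for every closed lower-level set and every scheme of Definition 2.1, so EB alone guarantees stationarity of feasible limit points. The cost is a number of projections, logarithmic in $\rho v(x)$, for each candidate $x$ that is checked.

Two questions are not settled here. We proved necessity of super-regularity only for semialgebraic sets, and Theorem 5.1 does not cover barrier penalties. It would also be useful to know for which nonconvex sets the projections in Algorithm 2 can be replaced by cheaper steps.
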